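# Replica equivalence and the selection of Parisi's residual symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

*For an integer number of Ising replicas, we compare a Parisi overlap matrix with all symmetric matrices whose rows are permutations of its rows, and show that every non-ultrametric one is exponentially less probable. In the annealed zero-field model this holds for every Parisi matrix with increasing values in $[0,1)$. In quenched mixed even $p$-spin models, at any temperature and field, it holds for the Parisi matrices produced by almost every attractive hierarchical coupling of the replicas. The proofs rest on an exact sum rule for the one-site partition function.*

## 1 Introduction

The low-temperature phase of a mean-field spin glass is described by the overlaps between $n$ replicas of the system [1]. These form a symmetric $n\times n$ matrix. The free energy is unchanged when $S_n$ relabels the replicas, and a pattern of symmetry breaking is characterized by the subgroup that fixes the matrix.

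Parisi's patterns are built from integers $n=p_0>p_1>\dots>p_R>p_{R+1}=1$, each dividing the previous one. The replicas are grouped into nested blocks of these sizes. Two distinct replicas are at *level* $r$ if the smallest block containing both has size $p_r$. A *Parisi matrix* with values $a_0<\dots<a_R$ has a constant diagonal and the entry $a_r$ at every pair of level $r$. Its stabilizer is the wreath product
$$H=S_{p_R}\wr S_{p_{R-1}/p_R}\wr\dots\wr S_{p_0/p_1}.$$

Temesvári, De Dominicis and Kondor [2] block-diagonalized the Hessian of the free energy at such a matrix. Bántay and Zala [3] explained their result through the irreducible representations of $H$. Both papers take $H$ as given and describe a neighbourhood of the saddle point. Here we ask why this subgroup is selected.

The usual postulate is *replica equivalence*: each row of the matrix is a permutation of every other row. This does not force ultrametricity. For $n=6$, the adjacency matrices of two triangles and of a hexagon have the same rows up to order, but only the first is a Parisi matrix.

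Parisi and Ricci-Tersenghi [4] argued for ultrametricity at $n\to0$ by adding a second postulate, separability. Panchenko [5] proved it from the Ghirlanda–Guerra identities; see also [6]. These results concern typical overlaps. The free energy of an imposed overlap pattern was studied by Franz, Parisi and Virasoro [7], and is given by a variational formula of Panchenko [8]. That formula does not say which of two patterns is favoured.

We show that among the patterns with the rows of a given Parisi matrix, the ultrametric ones are favoured by an extensive free energy. Theorem 2 proves this for the annealed zero-field model and all values in $[0,1)$. Theorem 3, the main result, proves it for quenched mixed even $p$-spin models at any temperature and field. There the Parisi matrix must be one produced by a generic attractive hierarchical coupling. Throughout, $n$ is a positive integer.

Both theorems use an inequality for a single site, Theorem 1. When there is only one non-zero coupling strength, this inequality without its remainder term is a case of the clique theorem of Sah, Sawhney, Stoner and Zhao [9, Theorems 1.14 and 5.1]. Their theorem allows more general spins, but only one coupling strength. The Gaussian Hölder inequality of [10] gives the same bound if all threshold matrices of the coupling are positive semidefinite, but that assumption already means ultrametricity. Our sum rule is in the spirit of Guerra [11] and of the stochastic representation of Auffinger and Chen [12]. The passage to quenched disorder uses the scheme of Aizenman, Sims and Starr [13].

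## 2 Replica-equivalent matrices

Let $P$ be a Parisi matrix. A *rearrangement* of $P$ is a symmetric matrix $Q$ with the same diagonal in which every row contains the off-diagonal value $a_r$ exactly $p_r-p_{r+1}$ times. There are finitely many rearrangements. Each has the value $a_r$ on
$$\nu_r=\tfrac n2(p_r-p_{r+1})$$
unordered pairs, so any sum $\sum_{\alpha\beta}F(Q_{\alpha\beta})$ is the same for all of them.

We measure the failure of ultrametricity by
$$\delta(Q)=\sum_{\alpha,\beta,\gamma\ \mathrm{distinct}}\big(\min(Q_{\alpha\beta},Q_{\beta\gamma})-Q_{\alpha\gamma}\big)_+^3 .$$
If $\delta(Q)=0$, the relation "$\alpha=\beta$ or $Q_{\alpha\beta}\ge a_r$" is an equivalence relation with classes of size $p_r$, and these relations are nested. Hence a rearrangement has $\delta(Q)=0$ exactly when it is a relabelling of $P$. Its stabilizer is then conjugate to $H$.

For $\sigma,\tau\in\mathbb R^N$ write $(\sigma,\tau)=\sigma\cdot\tau/N$. The mixed even $p$-spin Hamiltonian is the centred Gaussian process on $\{\pm1\}^N$ with
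$$\mathbb E\,\mathcal H_N(\sigma)\mathcal H_N(\tau)=N\xi\big((\sigma,\tau)\big),\qquad \xi(x)=\sum_{k=2,4,\dots}b_k^2x^k,\qquad \sum_k2^kb_k^2<\infty .$$
The temperature is absorbed in $\xi$, and quadratic $\xi$ gives the Sherrington–Kirkpatrick model. The Gibbs measure $G_N$ in a field $h$ has weights proportional to $\exp(\mathcal H_N(\sigma)+h\sum_i\sigma^i)$.

For replicas $\sigma_1,\dots,\sigma_n$ put $O_{\alpha\beta}=(\sigma_\alpha,\sigma_\beta)$ and
$$\Omega_\varepsilon(Q)=\{\,|O_{\alpha\beta}-Q_{\alpha\beta}|\le\varepsilon\ \text{ for all }\alpha,\beta\,\}.$$
Let $P$ have unit diagonal and let $\varepsilon$ be small. The union of the sets $\Omega_\varepsilon(Q)$ over all rearrangements is then the event that every replica sees the overlaps of a row of $P$, up to $\varepsilon$. We want to know which $Q$ dominate this event.

## 3 The selection of $H$

We start with one site and then pass to $N$ sites, first with annealed and then with quenched disorder. The longer arguments are in the appendices.

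### 3.1 The one-site case

Let $\rho$ be a probability measure on $[-1,1]$ that is not a point mass. Let $J$ be any symmetric matrix with $0\le J_{\alpha\beta}\le T$ and $J_{\alpha\alpha}=T>0$, and let $L$ be its largest row sum. For $x\in\mathbb R^n$ put
$$Z(J,x)=\int\exp\Big(\tfrac12\sum_{\alpha\beta}J_{\alpha\beta}s_\alpha s_\beta+\sum_\alpha x_\alpha s_\alpha\Big)\prod_\alpha\rho(ds_\alpha).$$

To each row we attach the step function $p_\alpha(t)=\#\{\beta:J_{\alpha\beta}>t\}$, $0\le t<T$, and the solution of Parisi's equation
$$\partial_t\varphi_\alpha+\tfrac12\big(\varphi_\alpha''+p_\alpha(t)\varphi_\alpha'^{\,2}\big)=0,\qquad \varphi_\alpha(T,y)=\log\int e^{ys}\rho(ds).\tag{1}$$
On an interval $[t,t')$ where $p_\alpha=p$, this means
$$\varphi_\alpha(t,y)=p^{-1}\log\mathbb E\exp\big(p\,\varphi_\alpha(t',y+\sqrt{t'-t}\,z)\big),$$
with $z$ a standard Gaussian variable. In particular $|\varphi_\alpha'|\le1$, and the higher derivatives in $y$ are bounded.

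**Theorem 1.** *Let $\kappa>0$ be the least variance of the probability measures proportional to $e^{ys+us^2/2}\rho(ds)$, over $0\le u\le T$ and $|y|\le\max_\alpha|x_\alpha|+2L+\sqrt T$. Then*
$$\log Z(J,x)\le\sum_\alpha\varphi_\alpha(0,x_\alpha)-\frac{\kappa^3}{12}\,\delta(J).\tag{2}$$
*Equality holds if $J$ is a Parisi matrix and all $x_\alpha$ are equal.*

The proof is in Appendix A. The function $\varphi_\alpha$ does not depend on the order of the entries in row $\alpha$, so (2) compares a Parisi matrix with its rearrangements.

For Ising spins in a uniform field $y$, write
$$Z_0(J,y)=\sum_{s\in\{\pm1\}^n}\exp\Big(\sum_{\alpha<\beta}J_{\alpha\beta}s_\alpha s_\beta+y\sum_\alpha s_\alpha\Big).$$
The diagonal of $J$ now contributes only a constant factor to $Z$. So if $J'$ is a rearrangement of a Parisi matrix $J$ with non-negative values, then
$$\log Z_0(J',y)\le\log Z_0(J,y)-g(y),\qquad g(y)=\frac{\delta(J')}{12\cosh^6(|y|+2L+\sqrt T)} .\tag{3}$$

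### 3.2 The annealed case

In zero field, averaging the $n$-th power of the partition function over the disorder gives $n$ replicas the weight $\exp(\frac N2\sum_{\alpha\beta}\xi(O_{\alpha\beta}))$. Let $\mathbb P_N$ be the corresponding probability measure.

**Theorem 2.** *Let $P$ be a Parisi matrix with unit diagonal and values $0\le q_0<\dots<q_R<1$. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all large $N$, every rearrangement $Q$ that is not a relabelling of $P$ satisfies*
$$\mathbb P_N(\Omega_\varepsilon(Q))\le e^{-cN}\,\mathbb P_N(\Omega_\varepsilon(P)).$$

*Proof.* We first find couplings $0\le J_0<\dots<J_R$ whose zero-field one-site measure has correlation $q_r$ at level $r$.

Let $\Psi$ send arbitrary real couplings $(J_r)$ to the resulting correlations. It is the mean map of a finite exponential family with the affinely independent statistics $\nu_r^{-1}\sum_{\text{level }r}s_\alpha s_\beta$. It is therefore a homeomorphism onto the interior of the convex hull of their values.

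Giving independent random signs to the blocks of one size shows that this hull contains every point $(0,\dots,0,1,\dots,1)$. Its interior thus contains the simplex $\Sigma=\{0<q_0<\dots<q_R<1\}$.

The connected set $\Psi^{-1}(\Sigma)$ misses the hyperplane $J_0=0$, on which $q_0=0$. It also misses each hyperplane $J_{r-1}=J_r$, on which the enlarged symmetry gives $q_{r-1}=q_r$. For small $\eta>0$ it contains the point $J_r=(r+1)\eta$, since there $q_r=J_r+O(\eta^2)$. Hence it lies in $\{0<J_0<\dots<J_R\}$. If $q_0=0$, take $J_0=0$ and apply this argument to one block of size $p_1$.

Now obtain $J'$ from $Q$ by replacing each $q_r$ by $J_r$, and put $w=\sum_r\nu_rJ_rq_r$. Then $\delta(J')>0$ and
$$|\Omega_\varepsilon(Q)|\,e^{N(w-C\varepsilon)}\le Z_0(J',0)^N .$$
Under $N$ independent copies of the one-site measure with couplings $J$, the law of large numbers gives $\Omega_\varepsilon(P)$ probability at least $1/2$. Thus
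$$|\Omega_\varepsilon(P)|\,e^{N(w+C\varepsilon)}\ge\tfrac12Z_0(J,0)^N .$$
By (3), the ratio of the two cardinalities is at most $2e^{-N(g(0)-2C\varepsilon)}$. The annealed weights on the two sets differ by a factor $e^{O(N\varepsilon)}$. Taking $\varepsilon$ small finishes the proof. ∎

### 3.3 Generalization to quenched disorder

For a Parisi coupling $J$, consider $n$ replicas with the same disorder:
$$Z_N(J)=\sum_{\sigma_1,\dots,\sigma_n}\exp\Big(\sum_\alpha\Big[\mathcal H_N(\sigma_\alpha)+h\sum_i\sigma_\alpha^i\Big]+N\sum_{\alpha<\beta}J_{\alpha\beta}O_{\alpha\beta}\Big).$$
By [8], the free energy of a mixed even $p$-spin model with vector spins converges for every compactly supported one-site measure. Absorbing $J$ and $h$ into that measure, we see that
$$f(J_0,\dots,J_R)=\lim_{N\to\infty}N^{-1}\mathbb E\log Z_N(J)$$
exists. This is all we need from [8]. The function $f$ is convex, hence differentiable almost everywhere.

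**Theorem 3.** *Let $\xi$ be as in Section 2 and let $h\in\mathbb R$. Let $0<J_0<\dots<J_R$ be a point where $f$ is differentiable. Put $q_r=\nu_r^{-1}\partial f/\partial J_r$, and let $P$ have unit diagonal and the entry $q_r$ at level $r$.*

*(i) We have $0\le q_0<\dots<q_R<1$, and the overlap matrix of the coupled replicas converges to $P$ in probability.*

*(ii) There are $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, with probability tending to one over the disorder, every rearrangement $Q$ that is not a relabelling of $P$ satisfies*
$$G_N^{\otimes n}(\Omega_\varepsilon(Q))\le e^{-cN}\,G_N^{\otimes n}(\Omega_\varepsilon(P)).$$

The replicas in (ii) are independent samples from the Gibbs measure; the coupling serves only to specify $P$. Conditioned on each of them seeing the overlaps of a row of $P$, they realize a Parisi pattern, up to an exponentially small probability.

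Theorem 1 does not apply directly, because $G_N$ is not ferromagnetic. The key point is that attractively coupled replicas have asymptotically the same overlap with any independent sample of the system. The glassy part of the cavity field is then common to all $n$ replicas. What remains at the cavity site is a ferromagnetic interaction, to which (3) applies.

*Proof.* Part (i) is proved in Appendix B. For (ii), put $w=\sum_r\nu_rJ_rq_r$ and
$$F_N(Q,\varepsilon)=\frac1N\log\sum_{\Omega_\varepsilon(Q)}\exp\sum_\alpha\Big[\mathcal H_N(\sigma_\alpha)+h\sum_i\sigma_\alpha^i\Big].$$
By (i), the set $\Omega_\varepsilon(P)$ carries almost all of $Z_N(J)$. Hence, in probability,
$$F_N(P,\varepsilon)\ge f(J)-w-C\varepsilon-o(1).$$
Appendix C shows that if $\delta(Q)>0$, then for every $M$
$$\mathbb E F_M(Q,\varepsilon)\le f(J)-w-c_0+C\varepsilon,\tag{4}$$
where $c_0>0$ and $C$ do not depend on $M$ or $\varepsilon$. By Gaussian concentration, $F_N(Q,\varepsilon)$ differs from its mean by $o(1)$ in probability whenever $\Omega_\varepsilon(Q)$ is non-empty. There are finitely many $Q$, so (ii) follows for small $\varepsilon$. ∎

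## 4 Discussion

Entrywise terms in the free energy cannot distinguish a Parisi matrix from its rearrangements. The selection is made by the one-site trace, and the sum rule (5) below shows how. If $\alpha$ and $\gamma$ are both strongly coupled to $\beta$ but only weakly to each other, they stay correlated after the weak couplings are removed. This correlation enters the loss of free energy with a positive sign.

Replica equivalence cannot be replaced by fixing only the overall list of entries. Take $n=6$, a small coupling $a$ on six pairs, and zero coupling elsewhere. The high-temperature expansion gives
$$\log Z_0(J,0)=6\log2+3a^2+\ell a^3+O(a^4),$$
where $\ell$ is the number of triangles. The Parisi pattern has $\ell=2$, while a complete graph on four replicas has $\ell=4$. The hexagon has $\ell=0$, which also shows that the third power in $\delta$ is optimal in (2).

In the situations of Theorems 2 and 3, the group whose representations were analysed in [3] is therefore a consequence of replica equivalence. Three questions remain open here.

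- We have not determined which matrices $P$ arise in Theorem 3 at low temperature. In particular, we make no claim about patterns built from the typical overlaps of the uncoupled system.
- Theorem 1 uses the FKG inequality, and we have not extended it to general vector spins.
- We have not attempted a continuation to $n\to0$.

## Appendix A. The sum rule

For $0\le t\le T$ let $J^t_{\alpha\beta}=(J_{\alpha\beta}-t)_+$ and $\psi(t,x)=\log Z(J^t,x)$. The first and second derivatives of $\psi$ in $x$ are the means $m_\alpha$ and covariances $C_{\alpha\beta}$ of the spins. Put $A_{\alpha\beta}(t)=\mathbf 1\{J_{\alpha\beta}>t\}$ and $D=\sum_\alpha\partial/\partial x_\alpha$. Except at finitely many $t$,
$$\partial_t\psi=-\tfrac12\sum_{\alpha\beta}A_{\alpha\beta}(C_{\alpha\beta}+m_\alpha m_\beta).$$
Since $D^2\psi=\sum_{\alpha\beta}C_{\alpha\beta}$ and $\sum_\beta A_{\alpha\beta}=p_\alpha$, this reads
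$$\partial_t\psi+\tfrac12D^2\psi+\tfrac12\sum_\alpha p_\alpha m_\alpha^2=\mathcal R,$$
where
$$\mathcal R=\tfrac12\sum_{\alpha\beta}(1-A_{\alpha\beta})C_{\alpha\beta}+\tfrac14\sum_{\alpha\beta}A_{\alpha\beta}(m_\alpha-m_\beta)^2 .$$
By (1), the function $\sum_\alpha\varphi_\alpha(t,x_\alpha)$ satisfies the same equation with right side $0$. It agrees with $\psi$ at $t=T$.

Let $b$ be a single standard Brownian motion, and solve
$$dX_\alpha=\tfrac12p_\alpha(t)\big(\varphi_\alpha'(t,X_\alpha)+m_\alpha(t,X)\big)\,dt+db,\qquad X(0)=x.$$
The drift is bounded and Lipschitz in $X$. Itô's formula, applied to the difference of the two functions, gives the sum rule
$$\sum_\alpha\varphi_\alpha(0,x_\alpha)-\log Z(J,x)=\mathbb E\int_0^T\mathcal R(t,X(t))\,dt.\tag{5}$$

We use the FKG inequality [14] in the following form. For non-negative pair couplings and arbitrary compactly supported one-site measures on $\mathbb R$, increasing functions of the spins have non-negative covariance. In particular, every term of $\mathcal R$ is non-negative.

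Fix $t$ and suppose $|b_t|\le\sqrt T$, an event of probability greater than $1/2$. Since $\int_0^Tp_\alpha\,dt\le L$, the local fields
$$y_\alpha=X_\alpha(t)+\sum_{\beta\ne\alpha}J^t_{\alpha\beta}s_\beta$$
lie in the interval used to define $\kappa$. The conditional mean of $s_\alpha$ given the other spins is $\mu(y_\alpha)$, where $\mu'\ge\kappa$ on that interval.

If $A_{\alpha\gamma}=0$, then $s_\alpha$ and $s_\gamma$ are independent given the remaining spins. The function $\mu(y)-\kappa y$ is increasing, so FKG gives
$$C_{\alpha\gamma}=\operatorname{Cov}\big(\mu(y_\alpha),\mu(y_\gamma)\big)\ge\kappa^2\operatorname{Cov}(y_\alpha,y_\gamma)\ge\kappa^2\sum_\beta J^t_{\alpha\beta}J^t_{\beta\gamma}C_{\beta\beta}.$$
Also $C_{\beta\beta}\ge\kappa$, because a variance is at least the mean conditional variance. The right side of (5) is therefore at least
$$\frac{\kappa^3}4\sum_{\alpha,\beta,\gamma}\int_{J_{\alpha\gamma}}^T(J_{\alpha\beta}-t)_+(J_{\beta\gamma}-t)_+\,dt\ \ge\ \frac{\kappa^3}{12}\,\delta(J).$$
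This proves (2).

If $J$ is a Parisi matrix, then $A(t)$ consists of diagonal blocks of ones, so $C_{\alpha\beta}=0$ whenever $A_{\alpha\beta}=0$. If moreover the $x_\alpha$ are equal, uniqueness for the stochastic equation makes $X(t)$ invariant under the transitive group $H$. Then all $m_\alpha$ are equal and $\mathcal R=0$. ∎

## Appendix B. Coupled replicas

Let $J$ be as in Theorem 3. Write $\langle\cdot\rangle$ for the Gibbs average of the coupled system.

**A Markov chain on the blocks.** Put $d_r=J_r-J_{r-1}>0$, with $J_{-1}=0$. For a block $B$ let $S_B=\sum_{\alpha\in B}\sigma_\alpha$. Up to a constant, the coupling term is $\frac12\sum_r d_r\sum_{|B|=p_r}|S_B|^2$.

Given the spins, attach independent Gaussian vectors $Y_B\sim\mathcal N(d_rS_B,d_rI)$ to the blocks of size $p_r$, $0\le r\le R$. Set $X_B=\sum_{B'\supseteq B}Y_{B'}$, and let $\langle\cdot\rangle$ include these variables. For fixed disorder, the joint density is proportional to
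$$\prod_r\prod_{|B|=p_r}e^{-|Y_B|^2/2d_r}\ \prod_\alpha\exp\Big(\mathcal H_N(\sigma_\alpha)+h\sum_i\sigma_\alpha^i+\sum_{B\ni\alpha}Y_B\cdot\sigma_\alpha\Big).$$
Thus the $X_B$, with the $\sigma_\alpha$ at the leaves, form a Markov chain on the tree of blocks. Its transition law depends only on the depth. In particular, $m_B=\langle\sigma_\alpha\mid X_B\rangle$ is the same for all $\alpha\in B$.

**Concentration of the overlaps.** Let $O_r$ be the sum of the overlaps at level $r$, and let $e_r$ be the direction of $J_r$. For small $s$, Gaussian concentration gives
$$N^{-1}\log\langle e^{sNO_r}\rangle\to f(J+se_r)-f(J)$$
in probability. The limit is $s\nu_rq_r+o(s)$. Chernoff's bound then gives $\mathbb E\langle(O_r-\nu_rq_r)^2\rangle\to0$.

Let $\pi$ and $\pi'$ be two pairs at level $r$. Join each pair to the root of the tree. The two resulting subtrees are isomorphic by a map that fixes their intersection. Given the variables on that intersection, the overlaps $O_\pi$ and $O_{\pi'}$ are independent and identically distributed. Hence $\langle(O_\pi-q_r)(O_{\pi'}-q_r)\rangle\ge0$, and
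$$\sum_{\pi\text{ at level }r}\mathbb E\langle(O_\pi-q_r)^2\rangle\le\mathbb E\langle(O_r-\nu_rq_r)^2\rangle\to0.\tag{6}$$

**Ordering of the $q_r$.** If $B$ is the smallest block containing $\alpha\neq\beta$, then $\langle O_{\alpha\beta}\mid X_B\rangle=(m_B,m_B)$. So $q_r=\lim\mathbb E\langle(m_B,m_B)\rangle$ for $|B|=p_r$. The $m_B$ form a martingale along each branch, whence $0\le q_0\le\dots\le q_R$.

To see that $q_R<1$, let $V$ be the change of $\mathcal H_N(\sigma_\alpha)$ when spin $i$ is flipped. Its variance and its covariances with $\mathcal H_N$ are bounded by $4\xi'(1)$. Two Gaussian integrations by parts give $\mathbb E\langle V^2\rangle\le C$. Given all spins except $\sigma^i_\alpha$, the probability that $\sigma^i_\alpha\ne\sigma^i_\beta$ is at least $(1+e^{|V|+C})^{-1}$. So $\mathbb E\langle O_{\alpha\beta}\rangle$ stays bounded away from $1$.

Now let $r\ge1$, let $|B|=p_r$, let $B^-$ be the parent of $B$, and let $\alpha\in B$. Conditioning first on $(X_B,X_{B^-})$, and then on the spins and $X_{B^-}$, we find
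$$\mathbb E\langle(m_B-m_{B^-},Y_B)\rangle=d_r\,\mathbb E\langle(\sigma_\alpha-m_{B^-},S_B)\rangle\to d_r\sum_{\beta\in B}(P_{\alpha\beta}-q_{r-1}).$$
The limit is at least $d_r(1-q_{r-1})>0$, and $\mathbb E\langle(Y_B,Y_B)\rangle$ is bounded. By the Cauchy–Schwarz inequality,
$$q_r-q_{r-1}=\lim\mathbb E\langle(m_B-m_{B^-},m_B-m_{B^-})\rangle>0.$$
This proves Theorem 3(i).

**A common overlap.** Let $X$ and $m$ belong to the root, and let $\Gamma$ be the covariance matrix of $\sigma_\alpha$ given $X$. For a pair at level $0$,
$$\langle(O_{\alpha\beta}-q_0)^2\mid X\rangle=\big((m,m)-q_0\big)^2+N^{-2}\big(\operatorname{Tr}\Gamma^2+2m\cdot\Gamma m\big).$$
By (6), $(m,m)\to q_0$ in probability, and the operator norm satisfies $\mathbb E\langle\|\Gamma\|\rangle=o(N)$.

Let primes denote a second independent sample with the same disorder. Then
$$(\sigma_\alpha,\sigma'_\beta)-(m,m')=(\sigma_\alpha-m,\sigma'_\beta)+(m,\sigma'_\beta-m').$$
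Each term on the right has second moment at most $\mathbb E\langle\|\Gamma\|\rangle/N\to0$.

Rescale $m$ to a vector $u$ with $(u,u)=q_0$ exactly, choosing a fixed direction if $m=0$. We conclude that for all $\alpha,\beta$,
$$(\sigma_\alpha,\sigma'_\beta)-(u,u')\to0\quad\text{in probability}.\tag{7}$$

The proofs of (6) and (7) use only the convergence of $N^{-1}\log Z_N$ to $f$ in probability. They therefore also apply to any Gaussian Hamiltonian whose covariance differs from that of $\mathcal H_N$ by $O(1)$.

## Appendix C. The cavity comparison

We prove (4). Fix $M$ with $\Omega_\varepsilon(Q)$ non-empty. The limit $N\to\infty$ is taken first. Put
$$\theta(x)=x\xi'(x)-\xi(x),\qquad\Delta(x,x')=\xi(x)-x\xi'(x')+\theta(x').$$
Since $\xi$ is convex, $\Delta\ge0$.

We use Gaussian interpolation in its standard form [15, Section 1.2]. Suppose two centred Gaussian Hamiltonians have covariances differing by $K(\omega,\omega')$. Along the interpolation with coefficients $\sqrt s$ and $\sqrt{1-s}$, the derivative of the expected log partition function is $\frac12\mathbb E\langle K(\omega,\omega)-K(\omega,\omega')\rangle$. In particular, the endpoint values differ by at most $\sup|K|$.

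We also need the following form of the continuity principle [15, Theorem 1.3].

**Lemma.** *For each $N$, let $\langle\cdot\rangle$ be a random probability measure. Let $a,b$ be centred Gaussian fields with values in a fixed $\mathbb R^d$, independent of this measure and with uniformly bounded variances. Let $\zeta$ be an independent centred Gaussian vector. Suppose that for independent samples $\omega,\omega'$, in probability,*
$$\operatorname{Cov}(a(\omega),a(\omega'))-\operatorname{Cov}(b(\omega),b(\omega'))\to0,$$
$$\operatorname{Cov}a(\omega)-\operatorname{Cov}b(\omega)\to\operatorname{Cov}\zeta .$$
*If $F>0$ is continuous and $|\log F(x)|\le C(1+|x|)$, then*
$$\mathbb E\log\langle F(a)\rangle-\mathbb E\log\langle\mathbb E_\zeta F(b+\zeta)\rangle\to0.$$

*Proof.* First let $\log F$ be bounded. The $j$-th moment of each average is the expectation of the same continuous function of a covariance matrix for $j$ samples. In the second average each sample carries its own copy of $\zeta$. By hypothesis, the differences of the moments tend to zero. Uniform approximation of the logarithm by polynomials gives the claim.

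In general, truncate $\log F$. The bound $|\log U-\log U'|\le|U-U'|(U^{-1}+U'^{-1})$, with the Cauchy–Schwarz and Jensen inequalities, makes the truncation error small uniformly in $N$. ∎

**Step 1: adding $M$ sites to the coupled system.** Let $z_1,\dots,z_M,y$ be independent centred Gaussian fields on the ball $(v,v)\le1$ in $\mathbb R^N$. Each $z_i$ has covariance $\xi'((v,v'))$, and $y$ has covariance $\theta((v,v'))$. They exist because $\xi'$ and $\theta$ have non-negative Taylor coefficients.

Let $\mathcal H'_N$ be an independent Gaussian Hamiltonian whose covariance at overlap $x$ is $\xi_N(x)=(N+M)\,\xi(Nx/(N+M))$. Uniformly for $x,x'\in[-1,1]$,
$$(N+M)\,\xi\Big(\frac{Nx+Mx'}{N+M}\Big)=\xi_N(x)+Mx'\xi'(x)+O(1/N),$$
$$N\xi(x)=\xi_N(x)+M\theta(x)+O(1/N).$$

From now on $\langle\cdot\rangle$ is the average of Appendix B for $\mathcal H'_N$. It satisfies (6) and (7). With $A_N=\mathbb E\log Z_N(J)$, Gaussian interpolation gives
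$$A_{N+M}-A_N=\mathbb E\log\Big\langle\prod_{i\le M}\sum_{s\in\{\pm1\}^n}e^{\sum_{\alpha<\beta}J_{\alpha\beta}s_\alpha s_\beta+\sum_\alpha(z_i(\sigma_\alpha)+h)s_\alpha}\Big\rangle-\mathbb E\log\Big\langle e^{\sqrt M\sum_\alpha y(\sigma_\alpha)}\Big\rangle+o(1).$$

By (6), (7) and the Lemma, we may replace $z_i(\sigma_\alpha)$ by $z_i(u)+\zeta_{i\alpha}$ and $y(\sigma_\alpha)$ by $y(u)+\zeta'_\alpha$. The independent vectors $\zeta_i$ and $\zeta'$ are averaged inside the logarithm. Their covariances are $\xi'(P_{\alpha\beta})-\xi'(q_0)$ and $\theta(P_{\alpha\beta})-\theta(q_0)$. Both are positive semidefinite, being non-negative combinations of block indicator matrices.

Let $\Lambda$ be the Parisi matrix with the positive, strictly increasing values
$$\lambda_r=J_r+\xi'(q_r)-\xi'(q_0),$$
and put
$$I_1=\mathbb E\log\Big\langle\prod_{i\le M}Z_0(\Lambda,z_i(u)+h)\Big\rangle,\qquad I_2=\mathbb E\log\big\langle e^{n\sqrt M\,y(u)}\big\rangle .$$
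Performing the averages over $\zeta_i$ and $\zeta'$, we obtain
$$A_{N+M}-A_N=I_1-I_2+\frac{Mn}2\big(\xi'(1)-\xi'(q_0)\big)-\frac M2\sum_{\alpha\beta}\big(\theta(P_{\alpha\beta})-\theta(q_0)\big)+o(1).\tag{8}$$

**Step 2: an upper bound for the pattern $Q$.** Let $\tau=(\tau_1,\dots,\tau_n)$ range over $\Omega_\varepsilon(Q)$ in an independent system of $M$ sites. Weight $u$ by $\langle\cdot\rangle$, and keep the field $h$ on $\tau$. Interpolate from the Hamiltonian $\sum_{i,\alpha}z_i(u)\tau^i_\alpha$ to $\sum_\alpha\mathcal H_M(\tau_\alpha)+n\sqrt M\,y(u)$.

The difference of covariances is
$$M\sum_{\alpha\beta}\Delta\big((\tau_\alpha,\tau'_\beta),(u,u')\big)\ge0,$$
where overlaps of the $\tau$'s are normalized by $M$. Since $(u,u)=q_0$, we get
$$M\,\mathbb EF_M(Q,\varepsilon)+I_2\le\mathbb E\log\Big\langle\sum_{\tau\in\Omega_\varepsilon(Q)}e^{\sum_{i,\alpha}(z_i(u)+h)\tau_\alpha^i}\Big\rangle+\frac M2\sum_{\alpha\beta}\Delta(Q_{\alpha\beta},q_0)+CM\varepsilon.\tag{9}$$

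Obtain $\Lambda'$ from $Q$ by replacing each $q_r$ by $\lambda_r$. It is a rearrangement of $\Lambda$ with $\delta(\Lambda')>0$. Use $\Lambda'$ as a Lagrange multiplier, drop the constraint on $\tau$, and apply (3) to $\Lambda'$ and $\Lambda$. The sum over $\tau$ in (9) is then at most
$$e^{-M\sum_r\nu_r\lambda_rq_r+CM\varepsilon}\prod_{i\le M}Z_0(\Lambda,z_i(u)+h)\,e^{-g(z_i(u)+h)}.\tag{10}$$

**Step 3: the gain is extensive.** For $0\le s\le1$ put
$$W_s(x)=Z_0(\Lambda,x+h)\,e^{-sg(x+h)},\qquad\chi(s)=\mathbb E\log\Big\langle\prod_{i\le M}W_s(z_i(u))\Big\rangle.$$
Then $\chi(0)=I_1$ and $\chi'(s)=-\sum_i\mathbb E\langle g(z_i+h)\rangle_s$, where $\langle\cdot\rangle_s$ is the average tilted by the product.

Let $\langle\cdot\rangle_*$ be tilted by all factors except the $i$-th. It is independent of $z_i$. By Jensen's inequality,
$$\langle z_i^2\rangle_s\le\langle z_i^2W_s(z_i)\rangle_*\,\langle W_s(z_i)^{-1}\rangle_* .$$
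We have $|\log W_s(x)|\le C(1+|x|)$, and $z_i(u)$ has variance $\xi'(q_0)$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\langle z_i^2\rangle_s\le C_1$, uniformly in $M$, $N$ and $s$.

So $|z_i|\le\sqrt{2C_1}$ with probability at least $1/2$ under $\mathbb E\langle\cdot\rangle_s$. It follows that
$$\chi(1)\le I_1-c_0M,\qquad c_0=\tfrac12\,g\big(|h|+\sqrt{2C_1}\big)>0.\tag{11}$$

**Step 4: conclusion.** Entrywise sums over $Q$ and $P$ agree, and
$$\Delta(q,q_0)+\theta(q)-\theta(q_0)=q\,\big(\xi'(q)-\xi'(q_0)\big).$$
When we combine (8)–(11), the diagonal terms cancel. The off-diagonal terms turn each $\lambda_r$ into $J_r$. We are left with
$$M\,\mathbb EF_M(Q,\varepsilon)\le A_{N+M}-A_N-Mw-c_0M+CM\varepsilon+o(1).$$
Since $A_N/N\to f(J)$, we have $\liminf_N(A_{N+M}-A_N)\le Mf(J)$. This proves (4). ∎
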